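# LEARNING THE GEOMETRY IN ACTIVE STATISTICAL INFERENCE: AN EXACT log³ n PRICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active statistical inference allocates labels using a loading, which describes the geometry of the target, and the residual risk of a predictor. Residual-robust sampling guards against errors in the second and takes the first as known. For a nonlinear target such as a logistic regression coefficient, however, the loading must itself be learned from labels. We determine what this costs. With a pilot of size $m$, the local minimax excess of the robust variance criterion is $(\kappa_1+o(1))\log m/m$. With sequential sampling over $n$ rounds, the minimax cumulative excess is $(\kappa_2/3+o(1))\log^3 n$. Both constants are explicit integrals of the squared Hessian of the target against the zero set of the loading. For logistic regression with continuous covariates, they are positive at almost every coefficient vector. One of the three logarithms arises because the optimal design withholds labels from the region whose outcomes are needed to locate its own zero set. This factor disappears if the logistic model is known to be correct. A plug-in policy with a prescribed vanishing floor attains both constants.

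## 1 INTRODUCTION

When labels are expensive, active statistical inference queries each one with a probability tailored to the estimand and corrects by inverse-probability weighting (Zrnic & Candès, 2024). The best probabilities depend on a target-specific loading and on the residual risk of the predictor. Errors in the latter can be very costly, which has led to robust sampling rules (Li et al., 2025). Residual-robust active statistical inference (RASI; Anonymous, 2026) places an ambiguity set around the residual risk alone and keeps the loading intact.

For a linear regression coefficient, unlabeled covariates determine the loading. For a logistic regression coefficient they do not, and RASI substitutes a pilot estimate. Its theory shows that the resulting intervals remain valid, but does not quantify the loss of efficiency. This leaves a natural question: *once the ambiguity set has taken care of the residual risk, what does it cost to learn the geometry?*

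Since the loading depends smoothly on finitely many parameters, one might expect an excess of order $1/m$ from a pilot and a cumulative excess of order $\log n$ from sequential sampling. Logarithmic regret is indeed attainable in adaptive Neyman allocation, where the loading is known and the variances are learned (Neopane et al., 2024). For smooth nonlinear functions of means, Marchant & Rubinstein (2021) obtain asymptotic optimality without a rate. Appendix B discusses further related work.

Both expectations are wrong. Sampling with probability $p$ where $p^*$ is optimal costs about $(p-p^*)^2/p$, and for a regression coefficient $p^*$ vanishes linearly on a hyperplane. Misplacing the hyperplane by $\epsilon$ therefore costs $\epsilon^2\log(1/\epsilon)$. Moreover, outcomes near the hyperplane have almost no first-order effect on the target, but they do affect where the hyperplane lies. A good design rarely labels them, so after $t$ rounds $\epsilon^2$ is of order $\log t/t$. Summing $\log^2t/t$ gives $\log^3n$. We prove that no exploration scheme improves this, even in the constant.

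We make three contributions. First, we find the exact local minimax price of learning the geometry, for pilot and sequential designs and at every finite robustness radius (Theorem 3.1). Second, we show that the price is generically positive for logistic coefficients, and we identify the assumptions responsible for each logarithm (Propositions 3.2 and 4.1). Third, we give a policy that attains both constants without knowing the horizon or the regression function (Section 5). The main technical step is the sequential lower bound. It builds a single regression function that is hard at all time scales, by perturbing it repeatedly around its own moving zero set.

## 2 LEARNED GEOMETRY: LOGISTIC REGRESSION

Let $X=(1,U)\in\mathbb R^d$ have a known law $P$, which idealizes a large unlabeled pool, and write $P[h]=\int h\,dP$. The label $Y$ is binary with an unknown regression function $\mu$, which need not be logistic. The logistic projection $\beta$ solves

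$$P[x\operatorname{expit}(x^\top\beta)]=\zeta,\qquad \zeta=\zeta(\mu):=P[x\mu].$$

The target is a slope $\beta_j$, $j\ge1$. With $\omega=\operatorname{expit}'$ and $H=P[\omega(x^\top\beta)xx^\top]$, its loading is $\Lambda_\zeta=a_\zeta^2$, where $a_\zeta(x)=e_j^\top H^{-1}x$.

**Robust criterion.** Fix a residual-risk proxy $v$, a radius $\delta\in[0,\infty)$ and a budget $\gamma\in(0,1)$. RASI scores a policy $\pi$ by

$$Q_\zeta(\pi)=P[\Lambda_\zeta v/\pi]+\delta\|\Lambda_\zeta/\pi\|_{L_2(P)},$$

with $0/0=0$. Let $\pi_\zeta$ minimize $Q_\zeta$ over $\Pi_\gamma=\{0\le\pi\le1,\ P[\pi]=\gamma\}$, and define the regret

$$R_\zeta(\pi)=Q_\zeta(\pi)-Q_\zeta(\pi_\zeta).$$

The proxy and radius are the same in both terms, so $R_\zeta$ isolates the cost of not knowing the geometry. If $\delta=0$ and $v$ is the true residual risk, it equals the excess asymptotic variance of the active estimator. This can hold for all $\mu$ at once: the predictor $f\equiv1/2$ always has residual risk $1/4$.

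**A zero that moves.** With one continuous covariate, $a_\zeta$ is proportional to $u-\bar u$, where $\bar u=P[\omega u]/P[\omega]$ depends on $\beta$. Suppose a pilot places this zero at $\hat u\ne\bar u$. Without a floor, the fitted policy is of order $|u-\hat u|$ for finite $\delta$, and of order $|u-\hat u|^{4/3}$ for the $\Lambda^{2/3}$ fallback. In either case $P[\Lambda_\zeta v/\pi]=\infty$. A fixed floor repairs this but leaves a regret that never vanishes. We therefore treat the floor as part of the design and compare against the floor-free optimum.

## 3 THE PRICE OF LEARNING THE GEOMETRY

**Targets.** Let $P$ have compact support $\mathcal X\subset\mathbb R^d$, with $P[xx^\top]$ nonsingular. The target is $g(\zeta)$, where $g$ is $C^3$ near a compact convex set $\mathcal Z$. Put

$$a_\zeta(x)=\nabla g(\zeta)^\top x,\qquad \Lambda_\zeta=a_\zeta^2,\qquad B_\zeta=\nabla^2g(\zeta).$$

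This includes means, linear and logistic coefficients, and marginal log odds ratios. We assume that $v$ is continuous and positive on $\mathcal X$, and that $P(a_\zeta\ne0)>\gamma$ for every $\zeta\in\mathcal Z$.

**Minimax regret.** Fix a continuous $\mu_0:\mathcal X\to(0,1)$ with $\zeta_0=\zeta(\mu_0)$ interior to $\mathcal Z$. Let

$$\mathcal M_n=\{\mu:\|\mu-\mu_0\|_\infty\le r_n\},$$

where $r_n\to0$ more slowly than every negative power of $n$.

A *pilot design* maps $m$ i.i.d. labeled pairs to a policy $\hat\pi\in\Pi_\gamma$. A *sequential design* chooses $\pi_t:\mathcal X\to[0,1]$ from the past, receives $X_t\sim P$, and sees $Y_t$ if $\xi_t\sim\mathrm{Bernoulli}(\pi_t(X_t))$ equals one. It may distribute its budget over time as it likes, provided $\mathbb E_\mu\sum_{t\le n}\xi_t\le n\gamma$ for each $\mu$. Designs may be randomized. Define

$$\mathfrak P_m=\inf_{\hat\pi}\sup_{\mu\in\mathcal M_m}\mathbb E_\mu R_{\zeta(\mu)}(\hat\pi),\qquad \mathfrak S_n=\inf_{(\pi_t)}\sup_{\mu\in\mathcal M_n}\mathbb E_\mu\sum_{t=1}^nR_{\zeta(\mu)}(\pi_t).$$

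**Regular crossing.** The following conditions express that $a_b(X)$ has a well-behaved density at zero.

- **(C1)** $P(|a_b|\le y)\le Cy$ for all $b\in\mathcal Z$ and $y>0$.
- **(C2)** There is a finite measure $\nu$ such that, for every continuous $\psi$,
$$\frac1{\log\epsilon^{-2}}P\Big[\frac{\psi}{|a_b|+\epsilon}\Big]\longrightarrow\int\psi\,d\nu\qquad\text{as }(b,\epsilon)\to(\zeta_0,0).$$

The measure $\nu$ lives on the zero set of $a_{\zeta_0}$. Write $B=B_{\zeta_0}$ and $\sigma^2=\mu_0(1-\mu_0)$. Let $\lambda_0>0$ be the Lagrange multiplier of the budget at $\pi_{\zeta_0}$ (Lemma A.1).

**Theorem 3.1 (Exact price of the geometry).** *Under (C1) and (C2),*

$$\mathfrak P_m=\{\kappa_1+o(1)\}\frac{\log m}{m},\qquad \mathfrak S_n=\Big\{\frac{\kappa_2}{3}+o(1)\Big\}\log^3n,$$

*where*

$$\kappa_1=\sqrt{\lambda_0}\iint(x^\top Bx')^2\sqrt{v(x)}\,\sigma^2(x')\,\nu(dx)P(dx'),$$

$$\kappa_2=\lambda_0\iint(x^\top Bx')^2\sqrt{\frac{v(x)}{v(x')}}\,\sigma^2(x')\,\nu(dx)\nu(dx').$$

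The proof is in Appendices A.1–A.4.

**Interpretation.** The kernel $x^\top Bx'$ measures how an outcome at $x'$ changes $a_\zeta(x)$. In both constants, $x$ lies on the zero set, where an error in the loading does the most damage. With a pilot, $x'$ ranges over the whole population. With sequential sampling it is confined to the zero set as well, because the scarcity of labels there dominates the estimation error.

Vectors in the zero set are tangent to the level set of $g$ at $\zeta_0$. Thus $\kappa_2$ is a weighted squared norm of the curvature of that level set.

The radius $\delta$ enters only through $\lambda_0$. No finite radius changes the rates, because the least favorable perturbation of the residual risk vanishes wherever the loading does.

**Proposition 3.2 (Logistic coefficients).** *In the setting of Section 2, let $d\ge2$, and let $U$ be supported on a convex body on which its density is continuous and positive. Then (C1) and (C2) hold. Both $\kappa_1$ and $\kappa_2$ are positive whenever the logistic projection of $\mu_0$ lies outside a Lebesgue-null subset of $\mathbb R^d$. For $d=2$, both are positive whenever the slope is nonzero.*

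## 4 BEYOND REGULAR CROSSINGS

The next result shows where the logarithms come from.

**Proposition 4.1 (Other regimes).**

1. *If $|a_\zeta(x)|$ is bounded away from zero on $\mathcal Z\times\mathcal X$, then $\mathfrak P_m=O(1/m)$ and $\mathfrak S_n=O(\log n)$.*
2. *In the setting of Proposition 3.2, suppose $\mu_0$ is logistic and $\kappa_1>0$. If $\mathcal M_n$ is restricted to logistic regression functions, then $\mathfrak S_n\asymp\log^2n$.*
3. *Without (C1) or (C2), $\mathfrak P_m=O(m^{-1/2})$ and $\mathfrak S_n=O(n^{2/3})$. Both orders are sharp if $P$ has an atom $x_0$ with $a_{\zeta_0}(x_0)=0$ and $x_0^\top Bx_0\ne0$.*

Part 1 covers the marginal log odds ratio, so the two nonlinear targets treated by RASI behave differently. Part 2 shows that the third logarithm is the cost of not trusting the model. A correct logistic model lets labels far from the zero set substitute for labels near it. Lipschitz smoothness of $\mu$ is not enough for this (Appendix A.4).

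## 5 IMPLEMENTATION

**Floored policy.** For $b\in\mathcal Z$ and $\epsilon\in(0,1]$, define

$$\pi_{b,\epsilon}=\frac{\gamma\max(\pi_b,\epsilon)}{P[\max(\pi_b,\epsilon)]}\in\Pi_\gamma.\tag{1}$$

**Estimating the geometry.** Let $\tilde\mu_t$ average the labels seen by round $t$ within each cell of a deterministic finite partition of $\mathcal X$. Set it to $1/2$ in cells without labels. Let the mesh tend to zero slowly enough that every cell of positive probability has probability at least $t^{-1/4}$. Put

$$\hat\zeta_t=\frac1t\sum_{i=1}^t\Big\{P[x\tilde\mu_{i-1}]+\frac{\xi_i}{\pi_i(X_i)}X_i\{Y_i-\tilde\mu_{i-1}(X_i)\}\Big\},\tag{2}$$

and let $b_t$ be its Euclidean projection onto $\mathcal Z$.

> **Algorithm 1: Sampling with learned geometry**
>
> **Pilot.** Compute (2) with $\pi_i\equiv1$. Return $\pi_{b_m,\epsilon}$ with $\epsilon=m^{-1/2}$.
>
> **Sequential.** Start with $\pi_1\equiv\gamma$. After round $t$, set $\pi_{t+1}=\pi_{b_t,\epsilon_t}$ with $\epsilon_t=\sqrt{\log(et)/t}$.

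Algorithm 1 attains both constants in Theorem 3.1. The histogram matters only for the constants: any predictable $[0,1]$-valued working regression gives the same rates.

## 6 EXAMPLES

**Simple logistic regression.** Let $d=2$, and let $p$ be the density of $U$. Then $a_{\zeta_0}=(u-\bar u)/S$ with $S=P[\omega(u-\bar u)^2]$, and $\nu$ is a point mass of size $Sp(\bar u)$ at $\bar x=(1,\bar u)$. Equation (16) gives

$$\kappa_2=\lambda_0\,\sigma^2(\bar x)\,p(\bar u)^2\,\frac{P[\omega'\,(u-\bar u)]^2}{P[\omega]^4},$$

where $\omega$ and $\omega'$ are evaluated at $x^\top\beta$.

**An ordinal covariate.** Let $U$ be uniform on $\{-1,0,1\}$, with zero intercept, nonzero slope and $\gamma<2/3$. The middle level has zero loading by symmetry, and (16) shows that Proposition 4.1(3) applies. The sequential price is of order $n^{2/3}$.

**Scope.** The results concern the design criterion $Q_\zeta$, with binary labels, a known covariate law and no revisiting of past units. They are not higher-order expansions of the mean squared error. When $\kappa_2=0$, Theorem 3.1 gives only $\mathfrak S_n=o(\log^3n)$.

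## REFERENCES

Anonymous. Robust active statistical inference: Separate geometry from uncertainty. Under review at ICLR 2027, 2026.

A. Carpentier and R. Munos. Minimax number of strata for online stratified sampling given noisy samples. In *ALT*, 2012.

T. Chen and T. Lumley. Optimal sampling for design-based estimators of regression models. *Statistics in Medicine*, 41:1482–1497, 2022.

J. Dai, P. Gradu, and C. Harshaw. Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. In *NeurIPS*, 2023.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37:185–194, 1995.

N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62:1142–1167, 2014.

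D. M. Kluger and S. Bates. M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933, 2026.

P. Li, T. Zrnic, and E. J. Candès. Robust sampling for active statistical inference. In *NeurIPS*, 2025.

N. G. Marchant and B. I. P. Rubinstein. Needle in a haystack: Label-efficient evaluation under extreme class imbalance. In *KDD*, 2021. arXiv:2006.06963.

O. Neopane, A. Ramdas, and A. Singh. Logarithmic Neyman regret for adaptive estimation of the average treatment effect. arXiv:2411.14341, 2024.

G. Noarov, R. Fogliato, M. Bertran, and A. Roth. Stronger Neyman regret guarantees for adaptive experimental design. arXiv:2502.17427, 2025.

*Optimal subsampling beyond first order: Pooling with a self-sizing pilot.* arXiv:2612.11341, 2026.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 89:846–866, 1994.

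A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

J. Wang, J. Zou, and H. Wang. Sampling with replacement vs Poisson sampling: A comparative study in optimal subsampling. arXiv:2205.08588, 2022.

T. Zrnic and E. J. Candès. Active statistical inference. In *ICML*, 2024.

## A ADDITIONAL THEORY AND PROOFS

We first describe the oracle policy, then prove matching bounds on the cost of a single estimated geometry, and finally accumulate these bounds over time. The positive constants $c,C,L$ depend only on the fixed ingredients of Section 3, and $L$ is taken sufficiently large.

### A.1 The oracle policy and its regret

For $\lambda>0$ and $\eta\ge0$, let $z(x)$ be the positive root of

$$\lambda z^3=v(x)z+\eta|a_\zeta(x)|,\qquad\text{and put}\qquad \pi=\min\{1,|a_\zeta|z\}.\tag{3}$$

The root is smooth in $(\lambda,v,\eta|a_\zeta|)$, decreases in $\lambda$, and is nondecreasing in $\eta$.

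**Lemma A.1 (Multipliers).** *There are Lipschitz functions $\lambda_\zeta\in[c,C]$ and $\eta_\zeta\in[0,C]$ on $\mathcal Z$ for which (3) satisfies $P[\pi]=\gamma$ and $\eta\|\Lambda_\zeta/\pi\|_2=\delta$.*

*Proof.* By compactness there is $c_0>0$ with $P(|a_\zeta|>c_0)\ge\gamma+2c_0$ on $\mathcal Z$. Let $\eta_+=\delta/\min_\zeta\|\Lambda_\zeta\|_2$ and fix $\eta\in[0,\eta_+]$.

The mean $P[\pi]$ is continuous and nonincreasing in $\lambda$. It exceeds $\gamma$ for small $\lambda$ and is below $\gamma$ for large $\lambda$, uniformly in $(\zeta,\eta)$. At any solution of $P[\pi]=\gamma$, Markov's inequality gives

$$P\{|a_\zeta|>c_0,\ \pi\le\gamma/(\gamma+c_0)\}\ge c_0.$$

On this set, $-\partial_\lambda\pi\ge c$ throughout a neighborhood of the solution of fixed size. Since $P[\pi]$ is Lipschitz in $(\zeta,\eta)$, the solution $\lambda(\zeta,\eta)$ is unique and Lipschitz. It is also nondecreasing in $\eta$.

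Substitute this solution and set $\Phi(\eta)=\eta\|\Lambda_\zeta/\pi\|_2$. Since $\Lambda_\zeta/\pi=\max(a_\zeta^2,|a_\zeta|/z)$, the function $\Phi$ is Lipschitz in $(\zeta,\eta)$. Multiplying $\eta$ by $y\ge1$ multiplies $z$ by at most $y^{1/3}$, so $\Phi(y\eta)\ge y^{2/3}\Phi(\eta)$. Hence $\Phi'\ge\frac23\|\Lambda_\zeta\|_2\ge c$ almost everywhere. As $\Phi(0)=0$ and $\Phi(\eta_+)\ge\delta$, the equation $\Phi=\delta$ has a unique solution, which is Lipschitz in $\zeta$. □

Denote the resulting policy by $\pi_\zeta$; Lemma A.2 shows that it is optimal. Put $s_\zeta=\sqrt{v/\lambda_\zeta}$. Then $z=s_\zeta+O(|a_\zeta|)$, and for a constant $L_0$,

$$\pi_\zeta\asymp|a_\zeta|,\qquad \pi_\zeta=s_\zeta|a_\zeta|+O(a_\zeta^2),\qquad\|\pi_\zeta-\pi_b\|_\infty\le L_0\|\zeta-b\|.\tag{4}$$

Moreover, wherever $|a_b(x)|\ge L\|h\|$,

$$\pi_{b+h}(x)=\pi_b(x)+\operatorname{sign}\{a_b(x)\}\,s_b(x)\,x^\top B_bh+O(|a_b(x)|\,\|h\|).\tag{5}$$

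If $|a_b|\ge c$, this follows from the Lipschitz bound. Otherwise neither policy is capped and $a_{b+h}$ has the sign of $a_b$. Expanding the product $|a|z$ and using $\|h\|^2\le|a_b|\|h\|$ then gives (5).

Define

$$D_\zeta(\pi)=P\Big[\frac{(\pi-\pi_\zeta)^2}{\pi}\Big],\qquad\chi_\zeta=(a_\zeta^2v+\eta_\zeta a_\zeta^4-\lambda_\zeta)_+.$$

The function $\chi_\zeta$ is Lipschitz in $\zeta$ and vanishes where $\pi_\zeta<1$.

**Lemma A.2 (Regret identity).** *If $0\le\pi\le1$ and $Q_\zeta(\pi)<\infty$, then*

$$R_\zeta(\pi)=\lambda_\zeta(\gamma-P[\pi])+\lambda_\zeta D_\zeta(\pi)+P[\chi_\zeta(1/\pi-1)]+\mathcal E,\tag{6}$$

*where $0\le\mathcal E\le\frac12\eta_\zeta\|\Lambda_\zeta/\pi-\Lambda_\zeta/\pi_\zeta\|_2^2$.*

*Proof.* Let $\rho=\Lambda_\zeta/\pi_\zeta$ and $\rho'=\Lambda_\zeta/\pi$. Since $\delta=\eta_\zeta\|\rho\|_2$,

$$R_\zeta(\pi)=P[(v+\eta_\zeta\rho)(\rho'-\rho)]+\mathcal E,\qquad\mathcal E=\eta_\zeta\{\|\rho\|_2\|\rho'\|_2-P[\rho\rho']\}.$$

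The bounds on $\mathcal E$ follow from Cauchy–Schwarz and the arithmetic–geometric mean inequality. By (3), $\Lambda_\zeta(v+\eta_\zeta\rho)=(\lambda_\zeta+\chi_\zeta)\pi_\zeta^2$. Now use

$$\pi_\zeta^2/\pi-\pi_\zeta=(\pi-\pi_\zeta)^2/\pi+\pi_\zeta-\pi.\qquad\square$$

In particular, $R_\zeta\ge\lambda_\zeta D_\zeta$ on $\Pi_\gamma$, and every sequential design satisfies

$$\mathbb E_\mu\sum_{t\le n}R_\zeta(\pi_t)\ge\lambda_\zeta\,\mathbb E_\mu\sum_{t\le n}D_\zeta(\pi_t),\qquad\zeta=\zeta(\mu).\tag{7}$$

### A.2 The cost of one estimated geometry

Condition (C1) gives

$$P[(|a_b|+\epsilon)^{-1}]\le C\log(e/\epsilon),\qquad P[(|a_b|+\epsilon)^{-2}]\le C/\epsilon.\tag{8}$$

Fix $C'>0$. By (4), the three functions

$$\pi_b+C'\epsilon,\qquad\max(\pi_b,\epsilon),\qquad s_b(|a_b|+\epsilon)\tag{9}$$

are comparable to $|a_b|+\epsilon$ and differ by $O(a_b^2+\epsilon)$. By (8), their reciprocals differ by $O(1)$ in $L_1(P)$.

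Define $\Omega=P[\sigma^2xx^\top]$ and

$$W_b(\epsilon)=B_b\,P\Big[\frac{\sqrt{\lambda_bv}\,xx^\top}{|a_b|+\epsilon}\Big]B_b,\qquad\Sigma_b(\epsilon)=P\Big[\frac{\sigma^2xx^\top}{\pi_b+\epsilon}\Big].$$

By (C2) and the comparison of (9), as $(b,\epsilon)\to(\zeta_0,0)$,

$$\frac{W_b(\epsilon)}{\log\epsilon^{-2}}\to K:=B\Big(\int\sqrt{\lambda_0v}\,xx^\top d\nu\Big)B,\qquad\frac{\Sigma_b(\epsilon)}{\log\epsilon^{-2}}\to\Xi:=\int\sqrt{\lambda_0/v}\,\sigma^2xx^\top d\nu.\tag{10}$$

In this notation, $\kappa_1=\operatorname{tr}(K\Omega)$ and $\kappa_2=\operatorname{tr}(K\Xi)$.

**Lemma A.3 (Upper bound).** *Let $b,\zeta\in\mathcal Z$, $h=b-\zeta$ and $A=1+\|h\|/\epsilon$. Then $R_\zeta(\pi_{b,\epsilon})\le CA^4\epsilon$. Under (C1),*

$$R_\zeta(\pi_{b,\epsilon})\le h^\top W_\zeta(\epsilon)h+CA^4\epsilon^2.$$

*Proof.* Write $a=a_\zeta$ and $\bar\pi=\max(\pi_b,\epsilon)$. By (4),

$$|\bar\pi-\pi_\zeta|\le CA\epsilon,\qquad1/\bar\pi\le CA/(|a|+\epsilon).$$

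Apply (6) to $\bar\pi$. Its first term is nonpositive. Its last term is at most $CA^4\epsilon^2$, because $|a^2/\bar\pi-a^2/\pi_\zeta|\le CA^2\epsilon$. Where the integrand of the third term is nonzero, we have $\pi_\zeta=1$ and $\chi_b=0$, so $\chi_\zeta\le CA\epsilon$. That term is therefore at most $CA^3\epsilon^2$.

The rescaling in (1) multiplies $Q_\zeta(\bar\pi)\le CA$ by $1+M/\gamma$, where $0\le M\le\epsilon P(\pi_b<\epsilon)$. Thus

$$R_\zeta(\pi_{b,\epsilon})\le\lambda_\zeta D_\zeta(\bar\pi)+CAM+CA^4\epsilon^2.$$

The integrand of $D_\zeta(\bar\pi)$ is at most $CA^2\epsilon$, which proves the first claim.

Under (C1), $M\le C\epsilon^2$, and the set $\{|a|\le LA\epsilon\}$ contributes at most $CA^3\epsilon^2$ to $D_\zeta(\bar\pi)$. Outside this set, $\bar\pi=\pi_b\ge c|a|$ and

$$\frac1{\pi_b}\le\frac1{s_\zeta(|a|+\epsilon)}+C\Big(1+\frac{A\epsilon}{a^2}\Big).$$

Together with (5), this gives

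$$\frac{(\pi_b-\pi_\zeta)^2}{\pi_b}\le\frac{s_\zeta(x^\top B_\zeta h)^2}{|a|+\epsilon}+CA^2\epsilon^2\Big(1+\frac{A\epsilon}{a^2}\Big).$$

Integrate, using $P[a^{-2}\mathbf 1\{|a|>A\epsilon\}]\le C/(A\epsilon)$. □

The lower bound needs a bounded loss. With $\bar\epsilon=2L_0\epsilon$, let

$$\widetilde D_{b,\epsilon}(\pi,\zeta)=P\Big[\frac{\min\{|\pi-\pi_\zeta|,\bar\epsilon\}^2}{\pi_b+2\bar\epsilon}\Big].$$

If $\|\zeta-b\|\le2\epsilon$ and $y=|\pi-\pi_\zeta|$, then $\pi\le\pi_b+\bar\epsilon+y$. Since $y^2/(\pi_b+\bar\epsilon+y)$ increases in $y$,

$$D_\zeta(\pi)\ge\widetilde D_{b,\epsilon}(\pi,\zeta)\qquad\text{whenever }\|\zeta-b\|\le2\epsilon.\tag{11}$$

We use the van Trees inequality in the following form (Gill & Levit, 1995). Consider a regular model with information $\mathcal I(h)$ and a smooth compactly supported prior $\varphi$ with information $\mathcal I(\varphi)$. If $J\succeq\int\mathcal I\varphi+\mathcal I(\varphi)$, then every estimator $T$ of a Lipschitz function $\psi(h)$ satisfies

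$$\int\mathbb E_h\{T-\psi(h)\}^2\varphi(h)\,dh\ge w^\top J^{-1}w,\qquad w=\int\varphi\nabla\psi=-\int\psi\nabla\varphi.$$

Fix a smooth density supported in the unit ball with finite information. Let $\varphi_\epsilon$ be its rescaling to radius $\epsilon$, so that $\mathcal I(\varphi_\epsilon)\preceq C\epsilon^{-2}I$.

**Lemma A.4 (Lower bound).** *Assume (C1). Let $\mu_h$, $\|h\|\le\epsilon$, be smooth in $h$ and bounded away from $0$ and $1$, with $\zeta(\mu_h)=b+h\in\mathcal Z$. Let $\hat\pi$ be computed from data whose information satisfies $\mathcal I(h)+\mathcal I(\varphi_\epsilon)\preceq J$ for all such $h$. Then*

$$\lambda_b\int\mathbb E_h\widetilde D_{b,\epsilon}(\hat\pi,b+h)\,\varphi_\epsilon(h)\,dh\ge\operatorname{tr}\{W_b(\epsilon)J^{-1}\}-C\|J^{-1}\|.$$

*Proof.* Fix $x$ with $|a_b(x)|\ge L\epsilon$. Let $T$ be the projection of $\hat\pi(x)$ onto the interval $\pi_b(x)\pm\bar\epsilon/2$. This interval contains $\psi(h):=\pi_{b+h}(x)$, so

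$$|T-\psi(h)|\le\min\{|\hat\pi(x)-\psi(h)|,\bar\epsilon\}.$$

By (5) and $\int\|\nabla\varphi_\epsilon\|\le C/\epsilon$, we have $w=\pm s_bB_bx+O(|a_b|)$. The Bayes risk of $T$ is therefore at least

$$s_b^2\,x^\top B_bJ^{-1}B_bx-C|a_b|\,\|J^{-1}\|.$$

Multiply by $\lambda_b/(\pi_b+2\bar\epsilon)$, integrate over these $x$, and use the comparison of (9). By (C1), the omitted set $\{|a_b|<L\epsilon\}$ contributes at most $C\|J^{-1}\|$ to $\operatorname{tr}\{W_b(\epsilon)J^{-1}\}$. □

### A.3 Upper bounds in Theorem 3.1

We treat the sequential algorithm first. In this subsection, $o(1)$ refers to $t\to\infty$ and $r\to0$, uniformly over $\|\mu-\mu_0\|_\infty\le r$. Write $\zeta=\zeta(\mu)$.

**Moments.** The process $t(\hat\zeta_t-\zeta)$ is a martingale. Up to time $t$, its increments are at most $C/\epsilon_t$. By (8), its predictable variation is at most $Ct\log(et)=Ct^2\epsilon_t^2$.

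Freedman's (1975) inequality states that a real martingale with increments at most $M$ and predictable variation at most $V$ exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2V+2My/3)\}$. Hence

$$\mathbb P_\mu(\|\hat\zeta_t-\zeta\|>y\epsilon_t)\le2d\exp\{-cy^2/(1+y)\}.$$

All moments of $\|b_t-\zeta\|/\epsilon_t$ are therefore bounded, and $b_t=\hat\zeta_t$ except with probability $Ce^{-c/\epsilon_t}$. Lemma A.3 yields

$$\mathbb E_\mu R_\zeta(\pi_{t+1})\le\operatorname{tr}\{W_\zeta(\epsilon_t)\operatorname{Cov}(\hat\zeta_t)\}+C\epsilon_t^2.\tag{12}$$

**The histogram.** Fix one of the at most $t^{1/4}$ cells of positive probability. Each round up to $t$ produces a label there with conditional probability at least $\gamma t^{-3/4}$. The cell thus receives at least $\gamma t^{1/4}/2$ labels, except with probability $e^{-ct^{1/4}}$.

Its centered labels $Y_i-\mu(X_i)$, in order of collection, are bounded martingale differences. By Azuma's inequality and a union bound over their number, their average is at most $t^{-1/16}$ in absolute value, except with probability $2te^{-ct^{1/8}}$. Since $\mu_0$ is uniformly continuous, $\|\tilde\mu_t-\mu_0\|_{L_\infty(P)}\to0$ in probability.

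**Covariance.** The conditional covariance of summand $t+1$ in (2) is at most

$$P\Big[\frac{\{\mu(1-\mu)+(\mu-\tilde\mu_t)^2\}\,xx^\top}{\pi_{t+1}}\Big].$$

After division by $\log(et)$, this matrix is bounded by (8). It converges in probability to $\Xi$, by (10) and the comparison of (9). Hence

$$\operatorname{Cov}(\hat\zeta_t)\preceq\{\Xi+o(1)I\}\frac{\log t}{t}.$$

By (10) and (12), $\mathbb E_\mu R_\zeta(\pi_{t+1})\le\{\kappa_2+o(1)\}\log^2t/t$. Each early round has bounded expected regret, so summing gives $\{\kappa_2/3+o(1)\}\log^3n$.

**Pilot.** Here the increments are bounded, so the same argument applies with $\epsilon=m^{-1/2}$. It gives $m\operatorname{Cov}(\hat\zeta_m)\preceq\Omega+o(1)I$, and (12) becomes $\{\kappa_1+o(1)\}\log m/m$. □

### A.4 Lower bounds in Theorem 3.1

**Pilot.** Take $\mu_h=\mu_0+\sigma^2x^\top\Omega^{-1}h$ and $\epsilon=m^{-1/2}\log m$. For large $m$ this family lies in $\mathcal M_m$, and $\zeta(\mu_h)=\zeta_0+h$. Lemma A.4 applies with $J=\{1+o(1)\}m\Omega^{-1}$. Equations (6), (10) and (11) give $\mathfrak P_m\ge\{\kappa_1-o(1)\}\log m/m$.

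**Sequential designs.** We may assume that the design has regret at most $\log^4n$ throughout $\mathcal M_n$, since otherwise there is nothing to prove. By (7),

$$\mathbb E_\mu\sum_{t\le n}D_{\zeta(\mu)}(\pi_t)\le C\log^4n\qquad\text{for all }\mu\in\mathcal M_n.\tag{13}$$

This limits exploration through the elementary inequality

$$p\le(1+\alpha)p'+(1+1/\alpha)^2\frac{(p-p')^2}{p}\qquad(p,p'\ge0,\ \alpha>0).\tag{14}$$

Indeed, $p>(1+\alpha)p'$ implies $p-p'>p\alpha/(1+\alpha)$.

Fix an integer $N\ge6$. Constants may now depend on $N$, and $o(1)$ refers to $n\to\infty$. Put $q=n^{1/N}$ and $\ell=\log^5n$. For $k=5,\dots,N-1$, define

$$\epsilon_k=q^{-k/2},\qquad\tau_k=q^2\epsilon_k,\qquad\mathcal T_k=\{t:\ q^k\ell\le t\le q^{k+1}/\ell\}.$$

Starting from $\mu^{(4)}=\mu_0$, we construct $\mu^{(k)}$ to be hard during epoch $\mathcal T_k$. We then show that later modifications leave it hard. Write $\zeta^{(k)}=\zeta(\mu^{(k)})$.

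**Step 1: perturb around the current zero set.** Given $\mu^{(k-1)}$, let $b=\zeta^{(k-1)}$ and $\Sigma=\Sigma_b(\tau_k)$. Then $cI\preceq\Sigma\preceq C(\log n)I$. For $\|h\|\le\epsilon_k$, set

$$\mu_h=\mu^{(k-1)}+\frac{\sigma^2x^\top\Sigma^{-1}h}{\pi_b+\tau_k}.$$

By the definition of $\Sigma$, $\zeta(\mu_h)=b+h$. The perturbation is at most $C\epsilon_k/(\pi_b+\tau_k)\le Cq^{-2}$ in absolute value. All functions in the construction are thus within $Cq^{-2}$ of $\mu_0$, and lie in $\mathcal M_n$ for large $n$.

**Step 2: the design collects little information.** Only the observed labels contribute $h$-dependent factors to the likelihood. The information in the first $t$ rounds is therefore

$$\mathcal I_t(h)=\sum_{i\le t}\mathbb E_h\,\Sigma^{-1}P\Big[\frac{\pi_i\,\sigma^4\,xx^\top}{\mu_h(1-\mu_h)(\pi_b+\tau_k)^2}\Big]\Sigma^{-1}.$$

Apply (14) with $p=\pi_i$, $p'=\pi_{b+h}\le\pi_b+\tau_k$ and $\alpha=1/\log n$. With (13), this gives

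$$\mathcal I_t(h)\preceq\{1+o(1)\}\,t\Sigma^{-1}+C\tau_k^{-2}(\log^6n)I.$$

For $t\in\mathcal T_k$, the last term and the prior information are both at most $Cq^kI\preceq(Ct/\ell)I$. This is negligible compared with $t\Sigma^{-1}\succeq(ct/\log n)I$. Hence Lemma A.4 applies to $\pi_{t+1}$ with $J=\{1+o(1)\}t\Sigma^{-1}$.

Define the truncated loss of the epoch,

$$\mathcal L_k(\zeta)=\sum_{t\in\mathcal T_k}\widetilde D_{b,\epsilon_k}(\pi_{t+1},\zeta).$$

By (10), $\operatorname{tr}\{W_b(\epsilon_k)\Sigma\}=\{\kappa_2k(k-4)+o(1)\}\log^2q$. Also $\sum_{t\in\mathcal T_k}1/t=\{1+o(1)\}\log q$. Sum Lemma A.4 over the epoch, and choose $h$ at which the expected loss is at least its prior average. Setting $\mu^{(k)}=\mu_h$, we obtain

$$\lambda_0\,\mathbb E_{\mu^{(k)}}\mathcal L_k(\zeta^{(k)})\ge\{\kappa_2k(k-4)-o(1)\}\log^3q.\tag{15}$$

Let $\mu^*=\mu^{(N-1)}$ and $\zeta^*=\zeta(\mu^*)$. Steps 3 and 4 transfer (15) to $(\mu^*,\zeta^*)$. This is needed only for $k<N-1$.

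**Step 3: later perturbations cannot be detected.** Let $T=\lfloor q^{k+1}/\ell\rfloor$. Write $\Delta=\mu^*-\mu^{(k)}=\sum_{j>k}\Delta_j$, where $\Delta_j=\mu^{(j)}-\mu^{(j-1)}$. For $j>k$ we have $\pi_{\zeta^{(k)}}\le\pi_{\zeta^{(j-1)}}+C\epsilon_{k+1}$. By (8) and $\epsilon_j\le\tau_j$,

$$P[\pi_{\zeta^{(k)}}\Delta_j^2]\le C\epsilon_j^2\Big(\log n+\frac{\epsilon_{k+1}}{\tau_j}\Big)\le C\epsilon_{k+1}^2\log n.$$

Using (14) with $\alpha=1$, together with $\|\Delta\|_\infty\le Cq^{-2}$, we get

$$V:=\sum_{t\le T}P[\pi_t\Delta^2]\le C\log^{-4}n+Cq^{-4}\sum_{t\le n}D_{\zeta^{(k)}}(\pi_t).$$

Under $\mu^{(k)}$, the last sum exceeds $q^2$ with probability at most $Cq^{-2}\log^4n$, by (13). Outside this event, $V\le C\log^{-4}n$.

The likelihood ratio of $\mu^*$ to $\mu^{(k)}$ on the first $T$ rounds is

$$\mathrm{LR}=\prod_{t\le T}(1+F_t),\qquad F_t=\frac{\xi_t\,\Delta(X_t)\{Y_t-\mu^{(k)}(X_t)\}}{\mu^{(k)}(X_t)\{1-\mu^{(k)}(X_t)\}}.$$

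Under $\mu^{(k)}$, each $F_t$ has conditional mean zero and conditional variance at most $CP[\pi_t\Delta^2]$. Let $\vartheta=\log^2n$. Since $\vartheta|F_t|\to0$ uniformly,

$$(1+F_t)^{-\vartheta}\le1-\vartheta F_t+C\vartheta^2F_t^2.$$

Iterated conditioning gives $\mathbb E_{\mu^{(k)}}[\mathrm{LR}^{-\vartheta}e^{-C\vartheta^2V}]\le1$. Markov's inequality then yields

$$\mathbb P_{\mu^{(k)}}(\mathrm{LR}<e^{-2/\log n})\le Cn^{-2}+Cq^{-2}\log^4n=o(1/q).$$

The loss $\mathcal L_k$ is determined by the first $T$ rounds and the design's own randomness. By (8), $0\le\mathcal L_k\le CT\epsilon_k^2\log n\le q$. Therefore

$$\mathbb E_{\mu^*}\mathcal L_k(\zeta^{(k)})\ge\{1-o(1)\}\,\mathbb E_{\mu^{(k)}}\mathcal L_k(\zeta^{(k)})-o(1).$$

**Step 4: later perturbations barely move the oracle.** We have $\|\zeta^*-\zeta^{(k)}\|\le2\epsilon_{k+1}$. The triangle inequality in the weighted $L_2$ norm that defines $\mathcal L_k$ gives, for every realization,

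$$\Big|\sqrt{\mathcal L_k(\zeta^*)}-\sqrt{\mathcal L_k(\zeta^{(k)})}\Big|^2\le CT\epsilon_{k+1}^2\log n=o(1).$$

By Minkowski's inequality and Step 3, (15) holds with $\mathbb E_{\mu^*}\mathcal L_k(\zeta^*)$ on its left side.

**Step 5: add the epochs.** The epochs are disjoint, and $\|\zeta^*-\zeta^{(k-1)}\|\le2\epsilon_k$. By (7) and (11), the regret at $\mu^*$ is at least

$$\lambda_{\zeta^*}\sum_k\mathbb E_{\mu^*}\mathcal L_k(\zeta^*)\ge\Big\{\frac{\kappa_2}{N^3}\sum_{k=5}^{N-1}k(k-4)-o(1)\Big\}\log^3n.$$

The error terms do not depend on the design. Let $n\to\infty$ and then $N\to\infty$. □

**Lipschitz regression functions.** Suppose $\mu_0$ and $v$ are Lipschitz. Repeat the construction for $k\ge9$ with $\tau_k=q^2\epsilon_k^{1/2}$. Every estimate above still holds, with $k-4$ replaced by $k/2-4$. Each perturbation now has Lipschitz constant at most $C\epsilon_k/\tau_k^2\to0$. The lower bound $\{\kappa_2/6-o(1)\}\log^3n$ therefore holds even if $\mu-\mu_0$ is known to be $1$-Lipschitz.

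### A.5 Proof of Proposition 3.2

The coefficient of $u_j$ in $a_b$ is $(H^{-1})_{jj}\ge c$. Solving for $u_j$ shows that, for continuous $\psi$, the image of $\psi\,dP$ under $a_b$ has a uniformly bounded density $f_\psi(b,y)$. This density is an integral over the slice $\{a_b=y\}$. Taking $\psi=1$ gives (C1).

At $\zeta_0$, let $\bar x=He_0/P[\omega]=(1,\bar u)$, where $e_0$ is the intercept direction. Then $a_{\zeta_0}(\bar x)=0$. The weighted mean $\bar u$ is interior to the convex body, so the zero slice meets the boundary in a null set of the slice. By dominated convergence, $f_\psi$ is continuous at $(\zeta_0,0)$. Hence

$$\int\frac{f_\psi(b,y)}{|y|+\epsilon}\,dy=\{f_\psi(\zeta_0,0)+o(1)\}\log\epsilon^{-2}.$$

This is (C2), and $\bar x$ belongs to the supports of both $\nu$ and $P$. Thus $\bar x^\top B\bar x\ne0$ implies $\kappa_1,\kappa_2>0$.

Differentiate $\nabla g=H^{-1}e_j$, using $d\zeta=H\,d\beta$. This gives

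$$B=-H^{-1}P[\omega'a_{\zeta_0}xx^\top]H^{-1},\qquad\bar x^\top B\bar x=-\frac{P[\omega'a_{\zeta_0}]}{P[\omega]^2}.\tag{16}$$

The numerator $P[\omega'a_{\zeta_0}]$ is real analytic in $\beta\in\mathbb R^d$. We have $\omega'(y)=-y/8+O(y^3)$, and $P[xa_{\zeta_0}]=4e_j$ at $\beta=0$. The numerator therefore equals $-\beta_j/2+O(\|\beta\|^2)$ near the origin. It is not identically zero, so its zero set is Lebesgue-null.

For $d=2$, use $\omega'=\omega(1-2\operatorname{expit})$ and $P[\omega a_{\zeta_0}]=0$. The numerator is then a positive multiple of the covariance of $U$ and $1-2\operatorname{expit}(X^\top\beta)$ under the law proportional to $\omega\,dP$. This covariance is nonzero when the slope is nonzero, because the second variable is then strictly monotone in the first. □

### A.6 Proof of Proposition 4.1

**Part 1.** Condition (C1) holds, $W_\zeta(\epsilon)$ is bounded, and the policies (1) are bounded below. With $\epsilon_t=t^{-1/2}$, the increments in (2) are bounded. Lemma A.3 then gives expected regret $O(1/t)$ in round $t+1$, and $O(1/m)$ for a pilot.

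**Part 2.** For the upper bound, use $\epsilon_t=t^{-1/2}$. Let $\hat\beta_t$ maximize the unweighted likelihood of the observed labels over a fixed ball containing all coefficients that correspond to $\mathcal Z$. Let $b_t$ be its mean parameter, projected onto $\mathcal Z$.

By (4) and (C1), $P[\pi_ixx^\top]\succeq cI$ in every round. Azuma's inequality gives $\sum_{i\le t}\xi_iX_iX_i^\top\succeq ctI$, except with probability $Ce^{-ct}$. On this event, strong concavity of the log likelihood gives

$$\|\hat\beta_t-\beta\|\le\frac Ct\Big\|\sum_{i\le t}\xi_iX_i\{Y_i-\mu(X_i)\}\Big\|.$$

The sum is a martingale with bounded increments, so all moments of $\sqrt t\|b_t-\zeta\|$ are bounded. Lemma A.3 gives expected regret $O(\log(et)/t)$ per round, and hence $O(\log^2n)$ in total.

For the lower bound, parametrize the logistic model by $\zeta$. Take $\zeta$ uniform on the ball of radius $cr_n$ about $\zeta_0$. For $\sqrt n\le t<n$, let $\epsilon=t^{-1/2}$. This prior dominates $2^{-d}$ times the law of $b+h$, where $b$ is uniform on the ball of half the radius and $h\sim\varphi_\epsilon$.

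Lemma A.4 applies at every such $b$ with $J=CtI$. Since $\kappa_1>0$ implies $K\ne0$, equations (10) and (11) show that the prior mean of $\mathbb E D_\zeta(\pi_{t+1})$ is at least $c\log t/t$. Sum over $t$ and use (7).

**Part 3.** For the upper bounds, use the first claim of Lemma A.3. For a pilot take $\epsilon=m^{-1/2}$. For sequential sampling take $\epsilon_t=t^{-1/3}$. The martingale in (2) then has increments $O(t^{1/3})$ and predictable variation $O(t^{4/3})$. Freedman's inequality bounds all moments of $\|b_t-\zeta\|/\epsilon_t$, and $\sum_{t\le n}\epsilon_t=O(n^{2/3})$.

For the lower bounds, compare $\mu_0$ with $\mu_1=\mu_0+\epsilon\mathbf 1_{\{x_0\}}$, and put $\zeta_1=\zeta(\mu_1)$. Then $\pi_{\zeta_0}(x_0)=0$, whereas $y:=\pi_{\zeta_1}(x_0)\asymp\epsilon$ because $x_0^\top Bx_0\ne0$. Since $p+(p-y)^2/p\ge y/2$ for all $p\ge0$, every policy satisfies

$$D_{\zeta_0}(\pi)+D_{\zeta_1}(\pi)\ge c\epsilon.$$

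The Kullback–Leibler divergence between the two data laws is at most $C\epsilon^2S_0$, where $S_0$ is the expected number of labels at $x_0$ under $\mu_0$. We use $\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6).

For a pilot, $S_0\le m$, and $\epsilon=m^{-1/2}$ gives the claim. For a sequential design take $\epsilon=n^{-1/3}$. By (7), the regret at $\mu_0$ is at least $\lambda_0S_0$, which suffices if $S_0\ge n^{2/3}$. Otherwise the divergence is bounded, and the two regrets sum to at least $cn\epsilon=cn^{2/3}$. □

## B ADDITIONAL RELATED WORK

**Active inference and two-phase designs.** The criterion $Q_\zeta$ is that of Anonymous (2026), and the factorization into loading and residual risk appears in Zrnic & Candès (2024). Influence-function allocation is also used in two-phase studies (Chen & Lumley, 2022). Kluger & Bates (2026) prove asymptotic normality under multiwave designs whose probabilities are bounded away from zero. The preprint arXiv:2612.11341 studies pooling and pilot size in optimal subsampling beyond first order.

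**Floors and defensive mixtures.** It is well known that estimated probabilities near zero inflate variance, and that floors or mixtures help (Hesterberg, 1995; Wang et al., 2022). The closest earlier algorithm is that of Marchant & Rubinstein (2021), who combine plug-in adaptive sampling for smooth functions of means with a vanishing floor. Algorithm 1 is of this type, and (2) is an augmented inverse-probability estimator (Robins et al., 1994). What is new here, to our knowledge, are the rates $\log m/m$ and $\log^3n$, their constants, and the matching lower bounds over all designs.

**Regret in adaptive sampling.** Dai et al. (2023), Neopane et al. (2024) and Noarov et al. (2025) study Neyman regret for average treatment effects, whose geometry is known. The exponent $2/3$ in Proposition 4.1(3) is familiar from stratified sampling with unknown variances (Carpentier & Munos, 2012). Here the same tradeoff arises with the residual risk held fixed. Combining the van Trees inequality with a regret-based bound on information is a technique from dynamic pricing (Keskin & Zeevi, 2014). Each perturbation in Appendix A.4 is a regularized version of the usual least favorable direction for missing outcomes. A single such perturbation is hard over only a limited range of times. The constant $\kappa_2/3$ comes from stacking them around a moving zero set.
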